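# MINIMIZING A CONVEX-QUASICONCAVE FUNCTION ON A POLYTOPE: OPTIMAL WORST-CASE AND SMOOTHED EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $g(x,y(x))$ on a polytope, where $g$ is continuous, convex in $x\in\mathbb R^n$ and quasiconcave in $y\in\mathbb R^k$, and $y(\cdot)$ is affine. The case $k=1$ contains Kuno's rank-two saddle functions. In this case a branch-and-bound algorithm finds a globally $\epsilon$-optimal solution from $O(1/\epsilon)$ convex subproblems. The expected number is $O(1/\sqrt{\sigma\epsilon})$ if the scale and offset of $y(\cdot)$ undergo a uniform random perturbation of size $\sigma$. For any fixed $k$ and $g$ Lipschitz in $y$, we show that $O(\epsilon^{-(k+1)/2})$ subproblems suffice when the Lipschitz constant is known. After a uniform random perturbation of $y(\cdot)$, the exponent drops to $1/2$ for every fixed $k$, up to logarithmic factors and with any prescribed probability below one. Lower bounds in a first-order oracle model show that none of these exponents can be reduced.

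## 1. Introduction

The subject of this paper is the amount of work needed to solve

$$\text{minimize}\{f(x)=g(x,y(x))\mid x\in D\}\tag{1.1}$$

within an absolute error $\epsilon>0$. Here $D\subset\mathbb R^n$ is a nonempty polytope, $y:\mathbb R^n\to\mathbb R^k$ is affine, and $g:\mathbb R^n\times\mathbb R^k\to\mathbb R$ is continuous, convex in its first argument and quasiconcave in its second.

Kuno [8] treated the rank-two case, in which $k=1$ and $g$ depends on its first argument through one linear form. He reduced it to one-dimensional problems by a parametric simplex method, and proved that a branch-and-bound procedure solves each of them in finitely many steps [8, Theorem 3.3]. That theorem states no rate, and a parametric simplex method can need exponentially many pivots [11]. His average-case analysis covers quadratic and quasiconcave objectives, whose one-dimensional problems need no branching.

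Muu and Oettli [12] gave a convergent method for saddle functions of arbitrary rank. If $g$ is Lipschitz in $y$, a uniform subdivision of the $y$-space yields the elementary bound of $O(\epsilon^{-k})$ convex programs. The sharper results known to us use more structure. Vavasis [16] obtained the exponent $k/2$ for quadratic functions with $k$ negative eigenvalues (see [2] for a recent extension). Mittal and Schulz [10] gave an approximation scheme for monotone low-rank functions of bounded growth. Higher-order convergence of bounding schemes has been analyzed under smoothness assumptions [6]. In the framework of smoothed analysis [15], Kelner and Nikolova [7] minimized low-rank quasiconcave functions by enumerating the vertices of a projection of $D$. None of these covers (1.1), whose objective need not be smooth, monotone, or minimized at a vertex.

We will determine the exponent of $1/\epsilon$ for (1.1), both in the worst case and after a uniform random perturbation of $y(\cdot)$ of size $\sigma$.

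(i) For $k=1$, with no further assumption on $g$, we need $O(KV/\epsilon)$ convex subproblems in the worst case and $O(K\sqrt{V/(\sigma\epsilon)})$ in expectation (Theorems 3.4 and 4.4). Here $V\ge\epsilon$ bounds the variation of $g$ in $x$ alone, and $K$ is polynomial in the size of the linear data when these are rational. This applies to every problem covered by Kuno's theorem.

(ii) For fixed $k$ and $g$ Lipschitz in $y$ with a known constant, $O(\epsilon^{-(k+1)/2})$ subproblems always suffice (Theorem 2.2).

(iii) For fixed $k$ and $g$ Lipschitz in $y$, the perturbed problem is solved from $O(\epsilon^{-1/2}\log^{k+1/2}(1/\epsilon))$ subproblems with probability at least $1-\delta$ (Theorem 4.6). The constant is polynomial in $1/\sigma$, $1/\delta$ and the number of perturbed coefficients. The algorithm needs none of these constants, and its answer is always correct.

Section 2 introduces the subproblems and proves (ii). Section 3 describes the branch-and-bound algorithm, and Section 4 analyzes it under perturbation. Section 5 shows that all the above exponents are optimal for algorithms that access $g$ through an oracle.

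## 2. Decomposition of the Problem into Convex Subproblems

After scaling $y$ we may write

$$y(x)=\Theta\hat z(x),\qquad \hat z(x)=(z(x),1)\in\mathbb R^{r+1},\tag{2.1}$$

where $z$ is affine, $\|z(x)\|\le1$ on $D$, and $\Theta\in\mathbb R^{k\times(r+1)}$ has spectral norm at most one. Vector norms are Euclidean. Thus $\|y(x)\|\le\sqrt2$ on $D$, and $y(D)\subset Y^\circ=[-2,2]^k$. The symbol $C_k$ denotes constants depending only on $k$.

To put a function $f$ of [8], with characteristic vectors $c_1,c_2$, in the form (1.1), choose $d$ with $c_1^Td=0$ and $c_2^Td=1$. Then take $y(x)=c_2^Tx$ and $g(x,y)=f(x+(y-c_2^Tx)d)$, and rescale $y$.

A unit vector $\nu\in\mathbb R^k$ is a *normal* at $(x,y)$ if

$$\nu^T(y'-y)\le0\ \Longrightarrow\ g(x,y')\le g(x,y).\tag{2.2}$$

A normal exists because $\{y'\mid g(x,y')>g(x,y)\}$ is an open convex set not containing $y$. It is the usual substitute for a gradient in quasiconcave programming (cf. [4]). One *oracle call* at $(x,y)$ returns $g(x,y)$, a subgradient of $g(\cdot,y)$ at $x$, and a normal.

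Our bounds involve two numbers. The first is any $V\ge\epsilon$ such that

$$|g(x,y)-g(x',y)|\le\alpha V\quad\text{if } x,x'\in D,\ y\in Y^\circ,\ \alpha\ge0,\ \|x-x'\|\le\alpha\operatorname{diam}D.\tag{2.3}$$

It exists because the convex functions $g(\cdot,y)$, $y\in Y^\circ$, are uniformly bounded near $D$ and hence uniformly Lipschitz on $D$. The second is any $\omega\in(0,1]$ such that

$$|g(x,y)-g(x,y')|\le\epsilon/2\quad\text{if } x\in D,\ y,y'\in[-3,3]^k,\ \|y-y'\|\le\omega.\tag{2.4}$$

It exists by continuity. If $g$ is $L$-Lipschitz in $y$ on this set, we can take $\omega=\min\{1,\epsilon/(2L)\}$.

For a compact convex set $S\subset Y^\circ$, let $D(S)=\{x\in D\mid y(x)\in S\}$. If $D(S)\ne\emptyset$ and $y\in S$, we have two convex programs:

$$(\mathrm{PL}(S,y))\quad\left|\ \begin{array}{ll}\text{minimize}&g(x,y)\\ \text{subject to}&x\in D(S),\end{array}\right.\qquad(\mathrm{PU}(S))\quad\left|\ \begin{array}{ll}\text{minimize}&\max_{y'\in S}g(x,y')\\ \text{subject to}&x\in D(S).\end{array}\right.$$

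Let $u(S)$ be the optimal value of the second. Solving $(\mathrm{PL}(S,y))$ *with tolerance* $\eta$ means finding an $\eta$-optimal feasible point. For $(\mathrm{PU}(S))$ we ask only for a point $x\in D(S)$ with $f(x)\le u(S)+\eta$. The standard cutting-plane argument [13] provides one without evaluating the inner maximum.

**Lemma 2.1.** *Either subproblem can be solved with tolerance $\eta\in(0,V]$ by $O(n\log(2V/\eta))$ oracle calls.*

Proof: Consider $(\mathrm{PU}(S))$, let $x^\circ$ be optimal, and work in the affine hull of $Q_0=D(S)$. Let $x_i$ be the centroid of $Q_i$, let $p_i$ be a subgradient of $g(\cdot,y(x_i))$ at $x_i$, and put $Q_{i+1}=\{x\in Q_i\mid p_i^T(x-x_i)\le0\}$.

If $p_i^Tx$ is constant on $Q_0$, then $f(x_i)\le g(x^\circ,y(x_i))\le u(S)$. Otherwise $\operatorname{vol}Q_{i+1}\le\frac23\operatorname{vol}Q_i$ by Grünbaum's inequality for cuts through the centroid [5]. Put $\alpha=\eta/V$. Within the stated number of steps, some $x'\in(1-\alpha)x^\circ+\alpha Q_0$ is cut off, say at step $j$. Then

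$$f(x_j)\le g(x',y(x_j))\le g(x^\circ,y(x_j))+\alpha V\le u(S)+\eta.$$

So the best iterate will do. For $(\mathrm{PL}(S,y))$, replace each $y(x_i)$ by $y$. □

In the rank-two case, $D(S)$ may be replaced by a segment joining a minimizer and a maximizer of $c_1^Tx$ on $D(S)$. A subproblem then amounts to two linear programs and a bisection.

Our first algorithm takes for $S$ a family of balls centered on a surrounding sphere, a device adapted from Dudley's approximation of convex bodies [3].

**Algorithm COV.**

Step 1. Choose at most $C_k\omega^{-(k-1)/2}$ points on the sphere $\|c\|=3$ so that every point of the sphere is within $\sqrt\omega/2$ of one of them.

Step 2. For each chosen $c$ and each positive multiple $R\le6$ of $\omega/2$, let $S=\{y\in Y^\circ\mid\|y-c\|\le R\}$. If $D(S)\neq\emptyset$, solve $(\mathrm{PU}(S))$ with tolerance $\epsilon/2$. Return the best point found. □

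**Theorem 2.2.** *Given $\omega$ satisfying (2.4), COV finds a globally $\epsilon$-optimal solution of (1.1) from at most $C_k\omega^{-(k+1)/2}$ subproblems.*

Proof: The count is immediate. Let $x^*$ be optimal, let $y^*=y(x^*)$, and let $\nu$ be a normal at $(x^*,y^*)$. For some $s\ge1$ the point $y^*-s\nu$ lies on the sphere. Take a chosen $c$ within $\sqrt\omega/2$ of it, and put $d=y^*-c$. Then $\|d\|\le5$ and $\nu^Td\ge1/2$, and the component of $d$ orthogonal to $\nu$ has length at most $\sqrt\omega/2$. Hence

$$\|d\|-\nu^Td=\frac{\|d\|^2-(\nu^Td)^2}{\|d\|+\nu^Td}\le\frac\omega4.$$

Take $R$ with $\|d\|\le R\le\|d\|+\omega/2$. The corresponding $S$ contains $y^*$, and every $y\in S$ satisfies $\nu^T(y-y^*)\le R-\nu^Td\le\omega$. By (2.4) and (2.2),

$$g(x^*,y)\le g(x^*,y-\omega\nu)+\epsilon/2\le f(x^*)+\epsilon/2.$$

Therefore $u(S)\le f(x^*)+\epsilon/2$. □

## 3. Branch-and-Bound Method with Rotating Slabs

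### 3.1. Description of the algorithm

If $S$ is a polytope, quasiconcavity gives

$$f(x)\ge\min\{g(x,y)\mid y\text{ is a vertex of }S\},\qquad x\in D(S).\tag{3.1}$$

So the programs $(\mathrm{PL}(S,y))$ provide a lower bound, of the kind used in [12]. We apply it to thin slabs whose orientation is revised at each level. For $\ell=0,1,\dots$ put

$$h_\ell=4\sqrt k\,2^{-\ell},\qquad\epsilon_\ell=\frac{\ell+1}{\ell+2}\,\epsilon,\qquad\eta_\ell=\epsilon_{\ell+1}-\epsilon_\ell.$$

Then $\epsilon/2\le\epsilon_\ell<\epsilon$ and $\eta_\ell\le\epsilon/6$. The cubes of level $\ell$ below have diameter $h_\ell$.

**Algorithm SBB.**

Step 1. Let $\ell=0$ and $\mathcal Y_0=\{Y^\circ\}$. Choose a unit vector $\lambda_0\in\mathbb R^k$.

Step 2. Process level $\ell$:

1° Cut each $Y\in\mathcal Y_\ell$ into the slabs $S=\{y\in Y\mid jh_\ell^2\le\lambda_\ell^Ty\le(j+1)h_\ell^2\}$, $j\in\mathbb Z$.

2° For each slab with $D(S)\ne\emptyset$, solve $(\mathrm{PU}(S))$, and solve $(\mathrm{PL}(S,y))$ for every vertex $y$ of $S$, all with tolerance $\eta_\ell$.

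3° Let the incumbent be the best of all solutions obtained so far, let $f_\ell$ be its value under $f$, and put $w_\ell=f_\ell-\epsilon_\ell$.

4° Call $(x,y)$ a *witness* if $x$ is the solution obtained for some $(\mathrm{PL}(S,y))$ at this level and $g(x,y)<w_\ell$.

Step 3. If there is no witness, return the incumbent. Otherwise let $\lambda_{\ell+1}$ be a normal at any witness. Form $\mathcal Y_{\ell+1}$ by dividing each cube that produced a witness into $2^k$ equal cubes. Increase $\ell$ by one and go to Step 2. □

Note that $w_\ell$ decreases with $\ell$.

**Lemma 3.1.** *If $x\in D$ and $f(x)<w_\ell$, then $y(x)$ lies in a member of $\mathcal Y_\ell$.*

Proof: If a cube $Y$ of level $j$ produces no witness, then (3.1) gives

$$f(x)\ge w_j-\eta_j=f_j-\epsilon_{j+1},\qquad x\in D(Y).\tag{3.2}$$

For $j<\ell$ the right-hand side is at least $w_\ell$. □

**Theorem 3.2.** *SBB processes at most $\Lambda=1+\lceil\log_2(4\sqrt k/\omega)\rceil$ levels and returns a globally $\epsilon$-optimal solution.*

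Proof: If $h_\ell\le\omega$, every solution $x$ obtained for $(\mathrm{PL}(S,y))$ satisfies $g(x,y)\ge f(x)-\epsilon/2\ge w_\ell$, so there is no witness. On termination, every $x\in D$ is covered by (3.2) for some $j$. □

### 3.2. The case of one quasiconcave variable

When $k=1$ we can remove the dependence on $\omega$. Take $r=1$, $z(D)=[-1,1]$ and $y(x)=\theta_1z(x)+\theta_0$ with $\theta_1\ne0$. This excludes only the convex case in which $y$ is constant on $D$.

Let **SBB1** be SBB with three changes:

- It starts from $\mathcal Y_0=\{y(D)\}$, and we put $h_\ell=2^{1-\ell}$.
- Each interval $Y$ is its own single slab, so no normals are computed.
- In 2° it also solves $(\mathrm{PL}(\{y\},y))$ for both endpoints $y$ of $Y$, in order to update the incumbent.

An interval of level $\ell$ is the image of a dyadic interval $I\subset[-1,1]$ of length $h_\ell$, and its own length is at most $h_\ell$. We refer to it by $I$. Lemma 3.1 and Theorem 3.2 hold with the same proofs.

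Let $\kappa$ be the least positive value of $1\pm z(x)$ over the vertices $x$ of $D$, and put

$$K=\log_2(4/\kappa)\ge1,\qquad J=\lceil3V/\epsilon\rceil.$$

For rational $D$ and $z$, the number $K$ is polynomially bounded in their encoding length.

**Lemma 3.3.** *If an interval $I$ of level $\ell$ produces a witness, then $\max\{\kappa,d(I)\}<Jh_\ell$, where $d(I)$ is the distance from $I$ to $\{-1,1\}$.*

Proof: Let $(x,y)$ be the witness, let $s=z(x)$, and let $s'$ be the endpoint of $I$ corresponding to $y$. Put $\beta=h_\ell/\max\{\kappa,d(I)\}$. We claim that some $x'\in D$ satisfies $z(x')=s'$ and $\|x'-x\|\le\beta\operatorname{diam}D$.

This is trivial if $s'=s$, so by symmetry assume $s'<s$. Write $x=(1-\alpha)x^0+\alpha x^1$ with $0<\alpha\le1$, where $x^0\in D$ has $z(x^0)=-1$ and $x^1$ is a convex combination of vertices with $z>-1$. Then

$$1+z(x^1)\ge\max\{\kappa,1+s\}\ge\max\{\kappa,d(I)\}.$$

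Decreasing $\alpha$ by $(s-s')/(1+z(x^1))\le\min\{\alpha,\beta\}$ gives the required $x'$.

Since $(\mathrm{PL}(\{y\},y))$ has been solved, (2.3) yields

$$f_\ell\le g(x',y)+\eta_\ell\le g(x,y)+\beta V+\eta_\ell<f_\ell-\epsilon/3+\beta V.$$

Thus $1/\beta<3V/\epsilon\le J$. □

Consequently, witnesses occur only at levels with $2^\ell<2J/\kappa$. At such a level they come from the first or the last $J_\ell=\min\{2^\ell,J\}$ dyadic intervals. At most $K$ of these levels have $2^\ell>J$. Summing over the levels with $2^\ell<2J/\kappa$ gives

$$\sum_\ell J_\ell\le(2+K)J,\qquad\sum_\ell\sqrt{J_\ell}\le(4+K)\sqrt J.\tag{3.3}$$

Each interval costs five subproblems, and each interval with a witness has two successors. We have proved:

**Theorem 3.4.** *For $k=1$ and every continuous convex-quasiconcave $g$, SBB1 finds a globally $\epsilon$-optimal solution from $O(KV/\epsilon)$ subproblems. The implied constant is absolute.* □

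## 4. Performance of the Algorithm under Random Perturbation

Let $D$, $z$ and $g$ be fixed arbitrarily. Identify the matrices $\Theta$ with $\mathbb R^N$, $N=k(r+1)$, under the Frobenius norm.

**Assumption 4.1.** *The matrix $\Theta$ is uniformly distributed on a compact convex set $\Omega$ which contains a ball of radius $\sigma>0$, and whose members have spectral norm at most one.* □

This implies $\sigma\le1$. For example, the entries of $\Theta$ may be independent and uniform on intervals of length $2\sigma$. With $r=n$ the model can perturb every coefficient of $y(\cdot)$. With $r=k$ it only composes a given map with a random affine map of $\mathbb R^k$, and $N$ does not depend on $n$.

The algorithm receives $\Theta$ and solves the resulting instance. The choices left open in it are made by any measurable rule.

### 4.1. Location of the witnesses

Call a point *$\rho$-regular* for a function $F$ if it minimizes $F$ over some closed ball of radius $\rho$ containing it. Our first lemma is an analogue, for quasiconcave functions, of the rolling-ball estimates for a single convex body [9, 14]. Its proof follows the contact-set idea of the Alexandrov-Bakelman-Pucci estimate.

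**Lemma 4.1.** *Let $F:\mathbb R^N\to\mathbb R$ be continuous and quasiconcave. Let $\Theta$ be uniform on a compact convex set $\Omega$ containing a ball of radius $\sigma$. For $0<\rho\le\sigma$, the point $\Theta$ is $\rho$-regular for $F$ with probability at least $1-N\rho/\sigma$.*

Proof: Translate so that the given ball is centered at $0$. Let $B$ be the closed ball of radius $\rho$ about $0$, and let $A=(1-\rho/\sigma)\Omega$. Then $A+B\subset\Omega$. For $\gamma\ge0$ define

$$G_\gamma=\{\Theta\mid\Theta\in\Psi+B\text{ and }F(\Theta)\le\min_{\Psi+B}F+\gamma\text{ for some }\Psi\in A\}.$$

These compact subsets of $\Omega$ decrease to $G_0$ as $\gamma\downarrow0$, and all points of $G_0$ are $\rho$-regular. Since $(1-\rho/\sigma)^N\ge1-N\rho/\sigma$, it suffices to prove $\operatorname{vol}G_\gamma\ge\operatorname{vol}A$ for $\gamma>0$.

Each $\Theta^\circ\in\Omega$ is interior to a closed halfspace $H$ disjoint from the closed convex set $\{F\ge F(\Theta^\circ)+\gamma/2\}$. Let $\phi$ equal $F(\Theta^\circ)+\gamma/2$ on $H$ and $+\infty$ elsewhere. Then $\phi\ge F$ everywhere, and $\phi\le F+\gamma$ near $\Theta^\circ$. By compactness, finitely many such functions $\phi_i$, with halfspaces $H_i$, satisfy

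$$F\le\Phi:=\min_i\phi_i\le F+\gamma\quad\text{on }\Omega.$$

Let $\Delta_i$ be the inner normal of $H_i$ of length $\rho$. For every $\Psi$, the point $\Psi+\Delta_i$ minimizes $\phi_i$ over $\Psi+B$. Partition $A$ into Borel sets $A_i$ according to the least index $i$ minimizing $\phi_i(\Psi+\Delta_i)$. For $\Psi\in A_i$ and $\Theta=\Psi+\Delta_i$ we have

$$\phi_j(\Theta)\ge\phi_j(\Psi+\Delta_j)\ge\phi_i(\Theta)\quad\text{for all }j,$$

and the last inequality is strict for $j<i$. Hence $\Theta$ minimizes $\Phi$ over $\Psi+B$, so $\Theta\in G_\gamma$. Moreover, $i$ is the least index attaining $\Phi(\Theta)$, so it is determined by $\Theta$. The translates $A_i+\Delta_i$ are therefore disjoint subsets of $G_\gamma$. □

We apply this lemma to the functions

$$m_t(\Theta)=\min_{x\in D}\ \max_{\|e\|\le t}g(x,\Theta\hat z(x)+e),\qquad t\ge0,$$

which are continuous on $\mathbb R^N$ and nondecreasing in $t$. For fixed $x$, each upper level set of $y\mapsto\max_{\|e\|\le t}g(x,y+e)$ is the sum of a convex set and a ball. Thus $m_t$ is a minimum of quasiconcave functions, and is quasiconcave.

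For $x\in D$, a unit vector $\nu$ and $s\ge0$, call $(x,\nu)$ *$(t,s)$-critical* if

$$\nu^T(y-y(x))\le-s\ \Longrightarrow\ g(x,y)<m_t(\Theta).$$

The property is preserved when $s$ increases. By (2.2), a witness $(x,y)$ of level $\ell$ with normal $\nu$ satisfies

$$w_\ell\le m_t(\Theta)\ \text{ and }\ |\nu^T(y-y(x))|\le s\ \Longrightarrow\ (x,\nu)\text{ is }(t,s)\text{-critical}.\tag{4.1}$$

The next lemma plays the role that isolation lemmas play in discrete optimization [1]. It needs no bound on the norm of $\Theta$.

**Lemma 4.2.** *If $\Theta$ is $\rho$-regular for $m_t$, any two $(t,s)$-critical pairs $(x,\nu)$ and $(x',\nu')$ satisfy*

$$\max\{\|\nu-\nu'\|^2,\ \|z(x)-z(x')\|^2\}\le32(t+s)/\rho.$$

Proof: Let $\Theta+\rho U$, with $\|U\|_F\le1$, be the center of a ball of radius $\rho$ on which $m_t\ge m_t(\Theta)$. Put $\xi=\hat z(x)/\|\hat z(x)\|$. The matrix $\Theta'=\Theta+\rho(U-\nu\xi^T)$ lies in this ball. So $g(x,\Theta'\hat z(x)+e)\ge m_t(\Theta)$ for some $e$ with $\|e\|\le t$.

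Criticality forces $\nu^T(\Theta'\hat z(x)+e-y(x))>-s$, whence $\rho\|\hat z(x)\|(1-\nu^TU\xi)<t+s$. Since $\|\hat z(x)\|\ge1$,

$$\|U-\nu\xi^T\|_F^2\le2(1-\nu^TU\xi)\le2(t+s)/\rho.$$

The same holds for $\nu'$ and the corresponding $\xi'$. With $a=\nu^T\nu'$ and $b=\xi^T\xi'$ we obtain

$$2(1-ab)=\|\nu\xi^T-\nu'\xi'^T\|_F^2\le8(t+s)/\rho.$$

Now $0\le b\le1$, because $\|z\|\le1$ on $D$. Considering the two signs of $a$ gives $\|\nu-\nu'\|^2=2-2a\le4(1-ab)$. Finally, Lagrange's identity gives

$$\|z(x)-z(x')\|^2\le\|\hat z(x)\|^2\|\hat z(x')\|^2(1-b^2)\le8(1-b)\le8(1-ab).\qquad\square$$

**Lemma 4.3.** *For every $\Theta$, at each level of SBB or SBB1 we have $w_\ell\le m_{h_\ell}(\Theta)$.*

Proof: Let $x$ attain $m=m_{h_\ell}(\Theta)$, and suppose $w_\ell>m$. Since $f(x)\le m$, Lemma 3.1 places $y(x)$ in a slab $S$ of level $\ell$. Its diameter is at most $h_\ell$, so $u(S)\le m$. Then $w_\ell\le m+\eta_\ell-\epsilon_\ell<m$, a contradiction. □

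### 4.2. Expected number of subproblems for one quasiconcave variable

**Theorem 4.4.** *Let $k=r=1$ and $z(D)=[-1,1]$, and let Assumption 4.1 hold. For every continuous convex-quasiconcave $g$, the expected number of subproblems solved by SBB1 is $O(K\sqrt{V/(\sigma\epsilon)})$. The implied constant is absolute.*

Proof: Almost surely $\theta_1\ne0$. Fix $\ell$ and one of the two blocks of $J_\ell$ intervals described before (3.3). Write its union as $[z_0-d,z_0+d]$, where $2d=J_\ell h_\ell$. The block does not depend on $\Theta$. Consider the auxiliary instance

$$D'=\{x\in D\mid|z(x)-z_0|\le d\},\quad z'=\frac{z-z_0}d,\quad g'(x,y)=g(x,dy),\quad\Theta'=\Big(\theta_1,\frac{\theta_0+z_0\theta_1}d\Big),$$

whose affine map is $y(x)/d$. Since $|z_0|\le1$ and $d\le1$, the linear map $\Theta'\mapsto\Theta$ has norm at most $2$. So $\Theta'$ is uniform on a compact convex set containing a disc of radius $\sigma/2$.

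Put $t=h_\ell/d=2/J_\ell$, and let $m'_t$ refer to the auxiliary instance. Lemma 4.3 gives $w_\ell\le m_{h_\ell}(\Theta)\le m'_t(\Theta')$. Hence, as in (4.1), each witness from the block gives a $(t,t)$-critical pair of that instance.

Let $\delta\in(0,1)$ and $\rho=\delta\sigma/4$. By Lemmas 4.1 and 4.2, with probability at least $1-\delta$ the values $z'(x)$ of these witnesses differ by at most $8\sqrt{t/\rho}$. The intervals have length $t$ in the coordinate $z'$. So the number of them producing a witness is then at most

$$2+8/\sqrt{t\rho}\le2+12\sqrt{J_\ell/(\delta\sigma)}.$$

Integrating this quantile bound over $\delta\in(0,1)$ bounds the expectation by $2+24\sqrt{J_\ell/\sigma}$. Summing over both blocks and all levels by (3.3) completes the proof. □

### 4.3. Several quasiconcave variables

For general $k$ we show that the slabs of SBB stay nearly orthogonal to the normals at all witnesses.

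**Lemma 4.5.** *Let $0<\rho\le1$ and $t_\ell=400h_\ell^2/\rho$. Suppose $\Theta$ is $\rho$-regular for $m_{t_\ell}$ for every $\ell<\Lambda$. Then at each level $\ell$ processed by SBB:*

*(a) $w_\ell\le m_{t_\ell}(\Theta)$;*

*(b) $|\nu^T(y-y(x))|\le t_\ell$ for every witness $(x,y)$ and every normal $\nu$ at it.*

Proof: For $\ell=0$, both claims follow from $t_0\ge h_0$ and Lemma 4.3. Let $\ell\ge1$, assume both at level $\ell-1$, and write $t=t_\ell$ and $h=h_\ell$. Then $t_{\ell-1}=4t$ and

$$w_\ell\le w_{\ell-1}\le m_{4t}(\Theta).\tag{4.2}$$

By (4.1), the vector $\lambda_\ell$ belongs to a $(4t,4t)$-critical pair. If $(x,\nu)$ is $(4t,4s)$-critical for some $s\ge t$, Lemma 4.2 therefore gives $\|\nu-\lambda_\ell\|\le16\sqrt{s/\rho}$. Any two points $y,y'$ of one slab of level $\ell$ then satisfy

$$|\nu^T(y-y')|\le h^2+16h\sqrt{s/\rho}=\frac{\rho t}{400}+\frac45\sqrt{st}<s.\tag{4.3}$$

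For (b), put $s=\max\{t,|\nu^T(y-y(x))|\}$. By (4.1) and (4.2), the pair $(x,\nu)$ is $(4t,4s)$-critical. Applying (4.3) to $y$ and $y(x)$ gives $|\nu^T(y-y(x))|<s$. Hence $s=t$.

For (a), let $x$ attain $m=m_t(\Theta)$, and suppose $w_\ell>m$. The open convex set $\{y\mid g(x,y)>m\}$ misses the closed ball of radius $t$ about $y(x)$. By separation, there is a unit vector $\nu$ such that

$$\nu^T(y-y(x))\le t\ \Longrightarrow\ g(x,y)\le m.\tag{4.4}$$

By (4.2) we have $m<m_{4t}(\Theta)$, so $(x,\nu)$ is $(4t,4t)$-critical. Since $f(x)\le m<w_\ell$, Lemma 3.1 places $y(x)$ in a slab $S$ of level $\ell$. By (4.3) with $s=t$, all of $S$ lies in the halfspace in (4.4). Thus $u(S)\le m$, and $w_\ell\le m+\eta_\ell-\epsilon_\ell<m$, a contradiction. □

**Theorem 4.6.** *Let Assumption 4.1 hold and let $0<\delta<1$. With probability at least $1-\delta$, SBB solves at most*

$$C_k\Big(\frac{N\Lambda}{\delta\sigma}\Big)^{k+1/2}\omega^{-1/2}$$

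*subproblems, where $\Lambda=1+\lceil\log_2(4\sqrt k/\omega)\rceil$. If $g$ is $L$-Lipschitz in $y$ and $\epsilon\le2L$, this holds with $\omega=\epsilon/(2L)$.*

Proof: Put $\rho=\delta\sigma/(N\Lambda)$. The numbers $t_\ell$ do not depend on $\Theta$. By Lemma 4.1 and a union bound, the hypothesis of Lemma 4.5 holds with probability at least $1-\delta$. Assume that it does.

By (4.1), each witness of level $\ell$ gives a $(t_\ell,t_\ell)$-critical pair. By Lemma 4.2 and (2.1), the points $y(x)$ of these witnesses have mutual distances at most $8\sqrt{t_\ell/\rho}=160h_\ell/\rho$. The cubes belong to a grid of side $h_\ell/\sqrt k$, so at most $(160\sqrt k/\rho+2)^k$ of them produce witnesses. Hence $|\mathcal Y_\ell|\le C_k\rho^{-k}$ for all $\ell$.

A cube has at most $1/h_\ell+2\le9\sqrt k/h_\ell$ nonempty slabs. A slab has at most $k2^k$ vertices, since they lie on edges of the cube, at most two on each. So level $\ell$ costs at most $C_k\rho^{-k}/h_\ell$ subproblems.

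If $t_\ell\le\omega$, there is no witness at level $\ell$. Indeed, for a witness, (2.4), Lemma 4.5(b) and (2.2) would give

$$f(x)\le g(x,y(x)-t_\ell\nu)+\epsilon/2\le g(x,y)+\epsilon/2<f_\ell,$$

contrary to the definition of $f_\ell$. As $t_0>\omega$, every processed level has $t_\ell>\omega/4$, that is, $h_\ell>\sqrt{\rho\omega}/40$. Thus $\sum_\ell1/h_\ell\le80/\sqrt{\rho\omega}$, and the bound follows. □

## 5. Lower Bounds for Arbitrary Algorithms

We now allow any randomized algorithm that knows $D$, $z$ and $\Theta$ and learns about $g$ through oracle calls. We use the classical method of hiding the optimum in one of many disjoint regions [13].

**Lemma 5.1.** *Let $g_1,\dots,g_M$ share $D$, $z$ and a fixed or random $\Theta$, and let $Z_1,\dots,Z_M\subset\mathbb R^k$ be disjoint. Suppose the oracle for $g_j$ agrees with a common reference oracle whenever $y\notin Z_j$, and every $\epsilon$-optimal solution for $g_j$ has $y(x)\in Z_j$. An algorithm that solves each $g_j$ within $T$ calls with probability at least $1/2$ has $T\ge M/2-1$.*

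Proof: Fix $\Theta$ and the random choices, and run the algorithm for at most $T$ calls with the reference oracle. Its queries and its output, if any, meet at most $T+1$ of the sets $Z_j$. For every other $j$, the run on $g_j$ is identical and does not succeed within $T$ calls. So the success probability, averaged over $j$, is at most $(T+1)/M$. □

**Theorem 5.2.** *For each $k$ there is $c_k>0$ such that the following holds for $0<\epsilon\le c_k$. An algorithm that, with probability at least $1/2$, solves within $T$ calls each instance with $n=k$ and $g$ $2$-Lipschitz in each argument has $T\ge c_k\epsilon^{-(k+1)/2}$.*

Proof: Let $D$ be a polytope lying between the balls of radii $1/2$ and $1$ about $0$, and let $y(x)=z(x)=x$. For a unit vector $q$ and $a\in[1/4,1/2]$, put

$$\varphi_a(s)=s+\max\{0,2\epsilon-|s-a|\},\qquad g_{q,a}(x,y)=\|x\|-\max\{\|y\|,\varphi_a(q^Ty)\}.$$

The function $\varphi_a$ is nondecreasing and $2$-Lipschitz, so $g_{q,a}$ belongs to the stated class. Outside

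$$Z_{q,a}=\{y\mid|q^Ty-a|<2\epsilon,\ \|y\|<q^Ty+2\epsilon\}$$

it equals $\|x\|-\|y\|$, and $-y/\|y\|$ is a normal there (at $y=0$ any unit vector is one). The subgradients in $x$ do not depend on $(q,a)$. The objective is $0$ outside $Z_{q,a}$ and $-2\epsilon$ at $aq$. So all $\epsilon$-optimal solutions lie in $Z_{q,a}$.

For $\epsilon\le1/32$ and $y\in Z_{q,a}$ we have $a-2\epsilon<\|y\|<a+4\epsilon$ and

$$\big\|q-y/\|y\|\big\|^2=2(\|y\|-q^Ty)/\|y\|<32\epsilon.$$

The regions are therefore disjoint if the values $a$ are spaced by $6\epsilon$ and the vectors $q$ are at least $12\sqrt\epsilon$ apart. For fixed $k$ this allows a number of regions of order $\epsilon^{-1}\epsilon^{-(k-1)/2}$. Apply Lemma 5.1. □

**Theorem 5.3.** *Let $k\ge1$ and $0<\epsilon\le\sigma\le1/200$. There is a family of instances satisfying Assumption 4.1, with $n=r=1$ and $g$ $2$-Lipschitz in each argument, with the following property. An algorithm that solves each member within $T$ calls with probability at least $1/2$, over $\Theta$ and its own random choices, has $T\ge c/\sqrt{\sigma\epsilon}$. Here $c>0$ is absolute.*

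Proof: Let $D=[-1,1]$ and $z(x)=x$. Let $\Omega$ be the ball of radius $\sigma$ about the matrix whose first row is $(1/2,0)$ and whose other rows vanish. Write $(\theta_1,\theta_0)$ for the first row of $\Theta$.

Let $H_0(s)=s+16\sigma s^2$ on $[-3,3]$, continued along its tangents outside. Its slope lies in $[1/2,3/2]$. Put

$$M=\Big\lfloor\frac1{64\sqrt{\sigma\epsilon}}\Big\rfloor\ge3,\qquad p=16\epsilon M\le\frac14\sqrt{\epsilon/\sigma},\qquad\Gamma_j=16\epsilon j+p\mathbb Z,$$

and for $j=1,\dots,M$ define

$$g_j(x,y)=H_0(y_1)-\max\{0,\,4\epsilon-\tfrac12\operatorname{dist}(y_1,\Gamma_j)\}-x/2.$$

This function is linear in $x$, and nondecreasing and $2$-Lipschitz in $y_1$. The first coordinate vector is always a normal. The sets $Z_j=\{y\mid\operatorname{dist}(y_1,\Gamma_j)<8\epsilon\}$ are disjoint, and $g_j=H_0(y_1)-x/2$ outside $Z_j$.

Fix $\Theta\in\Omega$. The range of $s=\theta_1x+\theta_0$ on $D$ contains $[-1/4,1/4]$ and lies in $[-3,3]$. On this range, for some constant $b$,

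$$H_0(s)-x/2=16\sigma(s-s^\circ)^2+b,\qquad s^\circ=\frac{1/(2\theta_1)-1}{32\sigma}\in[-\tfrac18,\tfrac18].$$

Some point of $\Gamma_j$ is within $p/2\le1/8$ of $s^\circ$. It is feasible, and its objective value is at most $b+4\sigma p^2-4\epsilon<b-3\epsilon$. Outside $Z_j$ the objective is at least $b$. Lemma 5.1 now gives $T\ge M/2-1\ge M/6$. □

For $k=1$ these instances are rank-two problems on a segment, with $V=K=1$. Each subproblem is solved by the largest point of $D(S)$, whatever $j$ is, so its solution reveals nothing and its value costs one call. Hence the order $1/\sqrt{\sigma\epsilon}$ in Theorem 4.4 is optimal for the number of subproblems as well, with no logarithmic loss. Taking $\sigma=\epsilon$ shows the same for the order $1/\epsilon$ in Theorem 3.4.

For fixed $k$ and $g$ Lipschitz in $y$, Lemma 2.1 converts Theorems 2.2 and 4.6 into bounds on oracle calls. Their dependence on $\epsilon$ matches Theorems 5.2 and 5.3 up to logarithmic factors. For $k\ge2$ the exponent $1/2$ is established with prescribed probability only. We do not know whether it also holds in expectation, or what the best dependence on $\sigma$ is.
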